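# Nested Splitting: The Zero-wait Threshold for Size-oblivious Scheduling of Contiguous Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiserver jobs that must occupy a box in a $d$-dimensional machine, $d\ge2$, and cannot be stopped or moved. Jobs arrive as a Poisson process of rate $\lambda$, their shapes are bounded and have a bounded density, and their service times have a finite mean and a bounded hazard rate. We determine the order of the spare capacity $\delta$ that size-oblivious scheduling needs for a vanishing queueing probability: it is $\lambda^{d/(d+1)}$, rather than the familiar $\sqrt\lambda$. If $\delta$ is of smaller order, the queueing probability tends to one under every stable policy. If $\delta\le\lambda$ exceeds a large constant multiple of this threshold, the optimal queueing probability is $\exp(-\Theta(\delta^2/\lambda))$. We also find the optimal mean queue length between the scales $\lambda^{1-1/d}$ and $\lambda^{d/(d+1)}$, assuming light-tailed service times and a shape density that is supported on a box and bounded below there. It has order $(1-\rho)^{-d}$, where $\rho$ is the load. Both upper bounds are attained by static partitions of the machine. The lower bounds in heavy load follow from a rigidity theorem: under every stable size-oblivious policy, a typical job occupies almost exactly the servers of a single earlier job.

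**Index Terms.** Multiserver jobs, contiguous allocation, fragmentation, zero-wait, static partitioning, insensitivity.

## 1 Introduction

In the multiserver-job model, a job holds several servers from the moment it starts until it completes. A central question is how much spare capacity a large system needs for almost every job to start on arrival. This is the *zero-wait* property. It has been studied for First-Come First-Served (FCFS) and priority policies [2], [3], and by Anselmi and Doncel [1] for Balanced Splitting, a nonpreemptive and size-oblivious policy that dedicates a fixed set of servers to each job class.

These analyses treat servers as interchangeable. On a machine wired as a mesh or a torus, a job often asks for a contiguous block of a given shape. This was the case on Blue Gene/L [7], and the constraint has returned in accelerator clusters and wafer-scale chips [8], [9]. Idle servers are then useful only if they form a hole of the right shape, so a job can be blocked while many servers are free.

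### 1.1 Placement policies and positioning

There are two broad ways to handle fragmentation.

- A *dynamic* policy searches the current free space for a position, as First-Fit and Best-Fit do. It may merge holes, split them, or hold jobs back for a better fit.
- A *static* policy cuts the machine into slots once and for all, and runs at most one job in each slot. Balanced Splitting is of this kind.

Static policies satisfy placement constraints automatically. However, they look wasteful when requests are diverse, since shapes must be rounded up and each kind of slot needs its own idle reserve. One might therefore expect dynamic policies to be far more efficient. We show that, at the level of orders of magnitude, they are not.

Table 1 places the result among earlier ones. There and below, $\lambda$ is the arrival rate and $\delta$ is the capacity in excess of the offered load, measured in units of the largest job.

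| | Placement | Service times | Result |
|---|---|---|---|
| FCFS [2] | Unconstrained | Exponential | Zero-wait if $\delta\gg\sqrt\lambda$ |
| Balanced Splitting [1] | Unconstrained, fixed set of classes | General | Use of the helper servers vanishes for $\delta\asymp\sqrt\lambda$ |
| Coffman–Leighton [11] | Intervals of a half-line, no queue | Exponential | Wasted space $O(\sqrt\lambda\log^{3/4}\lambda)$ |
| **This paper** | Boxes with a bounded shape density, $d\ge2$ | Bounded hazard rate | Zero-wait threshold $\delta\asymp\lambda^{d/(d+1)}$, over all nonpreemptive size-oblivious policies |

*Table 1. Spare capacity under different placement constraints.*

### 1.2 Nested Splitting

Balanced Splitting has two layers: dedicated servers for each class, and helpers shared by all. We use a logarithmic number of layers. Divide the space of shapes into dyadic cells, and give each cell, at every scale, a pool of slots large enough for all its shapes. Fine cells hold most of the slots, and coarser cells act as their helpers.

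> **Nested Slots:** *Give each cell other than the whole space, together with its subcells, slightly fewer slots than its offered load. Put the surplus in a top pool that accepts every shape. An arriving job takes the slot that has been idle longest among the pools of the cells containing its shape.*

The deficit keeps the specialized slots almost always busy, so idle capacity collects in the top pool, where every job can use it. For heavier loads we use a mirror image of this policy, *Nested Queues*, in which the queues are shared and the slots are specialized.

### 1.3 Main contribution

We address the following question:

> *When jobs need contiguous boxes, how much spare capacity does zero-wait require, and how much is lost by partitioning the machine statically?*

We consider $d\ge2$, Poisson arrivals, bounded shapes with a bounded density, and service times with a finite mean and a bounded hazard rate. Policies are stable, nonpreemptive and size-oblivious, and are otherwise arbitrary.

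1. **Every policy is nearly static** (Theorem 1). At load $\rho$, the boxes of two successive jobs on a typical server differ by a volume $O(1-\rho)$.
2. **The zero-wait threshold is $\lambda^{d/(d+1)}$** (Theorem 2). Below a small multiple of this value, nearly all jobs wait under every policy. Between a large multiple of it and $\lambda$, Nested Slots has queueing probability $\exp(-\Theta(\delta^2/\lambda))$, and the order of this exponent is optimal.
3. **The optimal queue length has order $(1-\rho)^{-d}$** (Theorem 3). This holds between a large multiple of $\lambda^{1-1/d}$ and a small multiple of $\lambda^{d/(d+1)}$. The upper bound also assumes light-tailed service times and a shape density that is supported on a box and bounded below there.

In particular, square-root staffing fails in this model. In the Halfin–Whitt regime [4], the queueing probability tends to one and the mean wait stays bounded away from zero under all these policies.

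## 2 Allocation policies review

- **Multiserver jobs.** Wang, Xie and Harchol-Balter [2] bound the queueing probability of FCFS. Hong and Wang [3] find the optimal order of the mean wait for exponential service times, with queue lengths inversely proportional to the spare capacity. Anselmi and Doncel [1] treat general service times through Erlang's loss formula. From [1] we take the load-proportional static partition, the helper set, and the strategy of reducing the analysis to an insensitive loss system.
- **Mesh allocation.** Buddy, First-Fit and Best-Fit rules, with or without migration, have been evaluated mainly by simulation [5]–[7]. We know of no earlier many-server threshold that holds over all placement policies in two or more dimensions.
- **Storage allocation.** The one-dimensional problem without a queue goes back to [10]; see [12] for recent progress on First-Fit. Coffman and Leighton [11] obtain the bound in Table 1 with a static partition. They also prove a lower bound $\Omega(\sqrt{\lambda\log\log\lambda})$ for all algorithms.
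- **Packing without departures.** The waste in packing random boxes is studied in [13]. To lay out our slots we use the layering method of [14].
- **Skill-based loss systems.** Assignment to the longest idle server gives an insensitive product form [15], [16]. Geometric decompositions are known for open queues with nested compatibility [17]. Lemma 4 is a domination version of that idea for finitely many slots.

### 2.1 Spatial matching and the exponent $d/(d+1)$

The closest methodological precedent is Kanoria's work on dynamic spatial matching [18]. With $m$ free supply units in $[0,1]^d$, $d\ge2$, the optimal matching distance has order $m^{-1/d}$, and a policy on a dyadic hierarchy attains it. Balancing this distance against idle supply produces the exponent $d/(d+1)$ in fleet sizing. Besbes, Castro and Lobel [19] found the exponent $2/3$ for ride-hailing in the plane. Our use of dyadic cells follows [18].

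In those models, matching one request to one supply unit is part of the problem definition. Here the scheduler may carve any box out of the free space, and Theorem 1 is needed to show that it effectively faces a matching problem. The upper bounds also need new arguments. A slot cannot host a job that is even slightly too large, the slots that become free depend on past assignments, and service times are not exponential.

## 3 Framework

### 3.1 Contiguous multiserver-job model

The machine is the cube $[0,L]^d$, of volume $k=L^d$, and we call its points servers. This describes a fine mesh; Remark 1 covers the discrete version.

Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. marks. Each job has one of finitely many *types*, a *shape* $S\in(0,1]^d$, and a service time $D$. Job $i$ must hold an axis-parallel box $B_i$ with side lengths $S_i$ for an uninterrupted time $D_i$. Its *server need* is the volume $n_i=|B_i|$. Running jobs have disjoint boxes and never move.

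The following assumption is in force throughout.

**Assumption 1.** Given the type, $S$ and $D$ are independent, $S$ has a bounded density, and $D$ has a finite mean and a hazard rate at most $\eta$.

For example, $D$ may be phase-type, lognormal, or Pareto with finite mean. The upper bound on the mean wait needs more.

**Assumption 2.** For each type, $D$ has a finite exponential moment, and the density of $S$ is bounded away from zero on some box and vanishes outside it.

Let $\varrho=\mathbb E[nD]$. The load and the spare capacity are
$$\rho=\frac{\lambda\varrho}{k},\qquad \delta=k-\lambda\varrho .$$
We keep the law of the marks fixed, let $\lambda$ grow, and assume $0<\delta\le\lambda$. Thus $1-\rho\asymp\delta/\lambda$. The positive constants $c$ and $C$ depend only on $d$ and the law of the marks, and may change from line to line.

The system starts empty. A policy decides when and where each job starts. It is *size-oblivious* if it uses only the model parameters, the arrival times, types and shapes seen so far, past completions, and its own randomness. It is *stable* if the expected number of jobs present at time $T$ is $o(T)$. We call it *admissible* if it has both properties. An admissible policy may reorder jobs and leave servers idle at will.

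### 3.2 Partitioning the set of servers

Each type receives its own slots. We therefore describe the construction for one type, with time rescaled so that $\mathbb ED=1$.

The *root* cell is $(0,1]^d$ or, for Nested Queues, the box in Assumption 2. Fix an integer $J\ge1$ and halve the root $J$ times in every coordinate. This gives a tree with $2^{d(J-\ell)}$ cells at level $\ell$. The leaves are at level $0$ and the root is at level $J$.

Cell $v$ has offered load $a_v=\lambda\,\mathbb P(S\in v)$. It owns a *pool* of $m_v$ slots whose shape is the upper corner of $v$. We write
$$s_v=\sum_{u\subseteq v}m_u$$
for the number of slots owned by $v$ and its descendants. Section 5.3 shows how to place all the slots in the machine.

### 3.3 Two static policies

**Definition 1 (Nested Slots).** Fix $0<\Delta\le\lambda/2$ and let
$$p_\ell=\max\{2^{-3(\ell+1)/2},\ \Delta/\lambda\}.$$
Set $s_v=\lfloor(1-p_\ell)a_v\rfloor$ for a cell of level $\ell<J$, and $s_{\rm root}=\lceil\lambda+\Delta\rceil$.

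1. An arriving job takes the longest idle slot in the pools of the cells that contain its shape.
2. If all these slots are busy, the job is sent to one additional unit cube, which serves such jobs in FCFS order.

Since $p_\ell$ is nonincreasing, the resulting pool sizes $m_v$ are nonnegative. The policy uses service times only through their mean.

For the second policy, let Assumption 2 hold. Let $|v|=2^{d(\ell-J)}$ be the relative volume of a level-$\ell$ cell. Let $f$ be the shape density with respect to the uniform law on the root, so that $0<f_0\le f\le f_1$. Put $q_\ell=2^{-3\ell/2}$, and note that $\sum_{\ell\ge1}q_\ell<1$.

**Definition 2 (Nested Queues).** Only leaves own slots. List the leaves in depth-first order, round down the cumulative sums of their loads, and take the increments as pool sizes. Then $|s_v-a_v|<1$ for every cell. Each cell other than the root has a queue.

1. A job of shape $S$ receives grade $\ell\in\{1,\dots,J\}$ with probability $f_0q_\ell/f(S)$, and grade $0$ otherwise.
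2. A job of grade $0$ joins the queue of its leaf. A job of grade $\ell\ge1$ joins the queue of the level-$\ell$ cell one step above its own in every coordinate.
3. If that cell does not exist, the job joins a helper queue. This queue has its own $\lceil2\nu\rceil$ unit-cube slots, where $\nu$ is its arrival rate.
4. A slot that becomes free takes the oldest job from the lowest nonempty queue on the path from its leaf toward the root. A helper slot uses the helper queue. If there is no job to take, the slot pauses for an independent copy of $D$.

Initially, each slot pauses for an independent time with the equilibrium distribution of $D$. Rule 2 ensures that every job fits in any slot that can take it.

### 3.4 Problem statement

Let $Q(t)$ be the number of waiting jobs. The queueing probability and the mean waiting time are
$$P=\limsup_{T\to\infty}\frac{\mathbb E\,\#\{\text{jobs that arrive by }T\text{ and wait}\}}{\lambda T},\qquad W=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\mathbb EQ(t)\,dt .$$
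Let $P^*$ and $W^*$ be their infima over admissible policies. If no policy is admissible, set $P^*=1$ and $W^*=\infty$.

**Problem 1.** Determine how $P^*$ and $W^*$ depend on $\delta$ as $\lambda\to\infty$.

## 4 Main results

All the theorems of this section are proved in Section 5.

### 4.1 Preliminaries

In place of Erlang's formula we use the following result of Adan and Weiss [15]; see also [16].

**Lemma 1.** Consider a loss system with finitely many slots and finitely many classes of Poisson arrivals. Each slot is compatible with a set of classes of positive total rate. Service times are i.i.d., with a density and mean one. An arrival takes the compatible slot that has been idle longest, and is lost if none is idle. Then the steady-state probability that the idle slots are $x_1,\dots,x_h$, listed from longest to shortest idle, is proportional to
$$\prod_{i=1}^h\frac1{a(x_1,\dots,x_i)}, \tag{1}$$
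where $a(x_1,\dots,x_i)$ is the total rate of the classes compatible with at least one of $x_1,\dots,x_i$.

### 4.2 Rigidity

For two jobs $j$ and $i$, let $w_{ji}$ be the volume of the servers on which $i$ is the next job to run after $j$. Define their *mismatch* by
$$e_{ji}=n_i+n_j-2w_{ji}.$$
Since $w_{ji}\le|B_i\cap B_j|$, we have $|B_i\triangle B_j|\le e_{ji}$. Let
$$M_T=\sum_{i\text{ started by }T}\ \sum_j w_{ji}\,e_{ji}.$$

**Theorem 1.** For every $d\ge1$ and every admissible policy,
$$\limsup_{T\to\infty}\frac{\mathbb EM_T}{T}\le4^{d+1}\eta\,\delta .$$

Servers change hands at a total rate of order $\lambda$, so the mean mismatch per handover is $O(1-\rho)$. At high load, most holes are therefore refilled by a single job of nearly the same shape. The policy acts as if it had slots, whether or not it was designed to.

### 4.3 Queueing probability

**Theorem 2.** Let $d\ge2$.

(i) For every $\xi>0$ there is $c_\xi>0$ such that $P^*\ge1-\xi$ whenever $\lambda$ is large and $\delta\le c_\xi\lambda^{d/(d+1)}$.

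(ii) If $\lambda$ is large and $C\lambda^{d/(d+1)}\le\delta\le\lambda$, then
$$e^{-C\delta^2/\lambda}\le P^*\le e^{-c\delta^2/\lambda}.$$
The upper bound is attained by Nested Slots.

Thus a constant factor in spare capacity takes the optimal queueing probability from nearly one to $\exp(-c\lambda^{(d-1)/(d+1)})$. The lower bound in (ii) does not use contiguity. Above the threshold, the placement constraint affects at most the constant in the exponent.

### 4.4 Mean waiting time

**Theorem 3.** Let $d\ge2$ and let $\lambda$ be large.

(i) If $\delta\le c\lambda^{d/(d+1)}$, then $W^*\ge c\min\{1,\lambda^{d-1}/\delta^d\}$.

(ii) If Assumption 2 holds and $C\lambda^{1-1/d}\le\delta\le\lambda$, then Nested Queues achieves $W\le C\lambda^{d-1}/\delta^d$.

Combining the two parts gives the following.

**Corollary 1.** Let $d\ge2$ and let Assumption 2 hold. Then $W^*\to0$ if and only if $\delta/\lambda^{1-1/d}\to\infty$. Moreover,
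$$\lambda W^*\asymp(1-\rho)^{-d}\qquad\text{for } C\lambda^{1-1/d}\le\delta\le c\lambda^{d/(d+1)} .$$

## 5 Proofs of the main results

We first prove rigidity and derive the lower bounds. We then lay out the slots and analyze the two policies.

### 5.1 Proof of Theorem 1

Let $I(t)$ be the idle volume. The work done by time $T$ is at least the work that has arrived, minus the sum of the service times of the jobs still present. For any $x$, the mean of this sum is at most $x\cdot o(T)+\lambda T\,\mathbb E[D;D>x]$, by stability. Letting $T$ and then $x$ grow gives
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EI(t)\,dt\le\delta. \tag{2}$$

The idea is to follow the sum of squared needs. This bounds the splitting of holes by the merging of holes, and a merger requires a job to complete next to idle space.

All sums below run over jobs started by $T$. Let $u_i=\sum_jw_{ji}\le n_i$. The difference $n_i-u_i$ is the volume on which $i$ is the first job ever to run, so $\sum_i(n_i-u_i)\le k$. Also $\sum_iw_{ji}\le n_j$, and $n_i^2-u_i^2\le2(n_i-u_i)$. Hence
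$$M_T\le2\sum_in_i^2-2\sum_{i,j}w_{ji}^2\le4k+2\sum_i\Big(u_i^2-\sum_jw_{ji}^2\Big).$$
Completion times are almost surely distinct. Writing $j'\prec j$ when $j'$ completes before $j$, we obtain
$$M_T\le4k+4\sum_{i,j}w_{ji}\sum_{j'\prec j}w_{j'i}. \tag{3}$$

Let $F_j(t)$ be the idle volume within sup-norm distance $1$ of $B_j$, and let $E_j$ be the completion time of $j$. Suppose that $w_{ji}>0$. The servers counted in the inner sum of (3) were released before $E_j$. Their next job is $i$, which starts no earlier than $E_j$, so they are idle just before $E_j$. They lie in $B_i$, which meets $B_j$. The inner sum is therefore at most $F_j(E_j-)$, and
$$M_T\le4k+4\sum_{j:\,E_j\le T}n_jF_j(E_j-).$$

Under a size-oblivious policy, each running job completes with stochastic intensity at most $\eta$. Thus
$$\mathbb EM_T\le4k+4\eta\int_0^T\mathbb E\sum_{j\text{ running at }t}n_jF_j(t)\,dt .$$
The running boxes within distance $1$ of a given server are disjoint and lie in a cube of side $4$. So the sum inside the integral is at most $4^dI(t)$, and (2) completes the proof. ∎

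### 5.2 Lower bounds

By rigidity, a job typically has to find a predecessor of almost its own shape. The next proposition shows that few candidates are available in a short time.

**Proposition 1.** For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Under any admissible policy, for $0<r\le\beta/2$ and $\tau\ge0$, the upper long-run expected fraction of jobs that wait at most $\tau$ is at most
$$\mathbb P(n<\beta)+C_\beta\Big(\frac{\delta}{\lambda r}+r^d(\delta+\lambda\tau)+\tau\Big). \tag{4}$$

*Proof.* Consider jobs with $n_i\ge\beta$. Call $j$ a *parent* of $i$ if $w_{ji}>0$ and $e_{ji}\le r$.

If $i$ has no parent, then $\sum_jw_{ji}e_{ji}\ge ru_i$. The total need of such jobs started by $T$ is thus at most $k+M_T/r$. By Theorem 1, they occur at rate at most $C\delta/(\beta r)$.

If $j$ is a parent of $i$, then $w_{ji}\ge n_i-r\ge\beta/2$. Let $o_1,\dots,o_d\le1$ be the sides of the box $B_i\cap B_j$. For each coordinate $m$,
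$$(S_{i,m}-o_m)\prod_{m'\ne m}o_{m'}\le|B_i\setminus B_j|\le r,$$
and the product is at least $\beta/2$. So $0\le S_{i,m}-o_m\le2r/\beta$, and the same holds for $j$. Hence $\|S_i-S_j\|_\infty\le2r/\beta$. A newly arriving shape is this close to a given shape with probability at most $\gamma=C(r/\beta)^d$.

Now suppose that $i$ arrives at time $t_i$, waits at most $\tau$, and has a parent $j$. There are three cases.

*(a) Job $j$ completed before $t_i$.* Just before $t_i$, job $j$ is then the last occupant of idle servers of volume at least $\beta/2$. At most $2I(t_i-)/\beta$ jobs have this property, and $S_i$ is independent of the past. By (2) and the Poisson arrival property, this case has rate at most $2\lambda\gamma\delta/\beta$.

*(b) Job $j$ is running just before $t_i$.* It must complete by $t_i+\tau$. Given the past and $S_i$, each running job does so with probability at most $\eta\tau$. The time-average number of running jobs is at most $\lambda\mathbb ED$. This case has rate at most $\lambda^2\gamma\eta\tau\,\mathbb ED$.

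*(c) Job $j$ starts at or after $t_i$.* Then $D_j\le\tau$. Such jobs arrive at rate at most $\lambda\eta\tau$, and each is a parent of at most $2/\beta$ jobs.

Adding these rates and dividing by $\lambda$ gives (4). ∎

**Proof of Theorem 2(i).** Choose $\beta$ with $\mathbb P(n<\beta)\le\xi/2$. Taking $\tau=0$ and $r=\lambda^{-1/(d+1)}$ in (4) gives
$$1-P\le\frac\xi2+2C_\beta\frac{\delta}{\lambda^{d/(d+1)}}.$$
So $c_\xi=\xi/(4C_\beta)$ works. ∎

**Proof of Theorem 3(i).** Choose $\beta$ with $\mathbb P(n<\beta)\le1/8$, and set
$$r=\frac{8C_\beta\delta}{\lambda},\qquad\tau=\frac1{16C_\beta}\min\Big\{1,\frac1{\lambda r^d}\Big\}.$$
For large $\lambda$ we have $r\le\beta/2$. The term $C_\beta r^d\delta$ is a constant multiple of $\delta^{d+1}/\lambda^d$, so it is at most $1/8$ when $c$ is small. Then (4) is at most $1/2$. At least half of the jobs wait longer than $\tau$, and $W\ge\tau/2$. ∎

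**Proof of the lower bound in Theorem 2(ii).** Let $V(t)$ be the total need of the jobs that would be running at time $t$ if no job ever waited. If $V(t)>k$, at least one of these jobs has waited. So the time in $[0,T]$ during which $V>k$ is at most the sum of the service times of the jobs that arrive by $T$ and wait. Given its type, whether a job waits is independent of its service time. It follows that
$$\mathbb P(V(\infty)>k)\le C\lambda P .$$

The steady-state variable $V(\infty)$ has mean $k-\delta$ and is a sum over a Poisson process of total mass $\lambda\mathbb ED$. Multiply the intensity of this process by $1+x$, where $x=2\delta/(\lambda\varrho)$. The sum now has mean $k+\delta$ and variance at most $C\lambda$. By Chebyshev's inequality, it exceeds $k$ with probability at least $1/2$.

The likelihood ratio of this change has second moment $\exp(x^2\lambda\mathbb ED)$. By the Cauchy–Schwarz inequality,
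$$\mathbb P(V(\infty)>k)\ge\tfrac14e^{-C\delta^2/\lambda}.$$
Since $\delta^2/\lambda\ge\lambda^{1/3}$, the prefactors can be absorbed in the exponent. ∎

### 5.3 Laying out the slots

**Lemma 2.** If $L\ge5$, any finite family of boxes with sides at most $1$ and total volume at most $(L-3)^d$ can be packed in $[0,L]^d$.

*Proof.* We use induction on $d$, the case $d=1$ being clear. Sort the boxes by decreasing last side, which we call the height. Cut the list into maximal consecutive groups of total base volume at most $A=(L-3)^{d-1}$. By induction, each group fits in one layer. Let $h_1\ge h_2\ge\cdots$ be the heights of the layers.

Every group $g$ but the last has base volume above $A-1$, and its boxes have height at least $h_{g+1}$. Hence $(A-1)\sum_{g\ge2}h_g\le(L-3)A$. As $A\ge L-3$, the total height is at most
$$1+(L-3)+\frac{L-3}{L-4}\le L.\qquad∎$$

We have $k-(L-3)^d\le C\lambda^{1-1/d}$. In both of our upper bounds, it is therefore enough that the slots have total volume at most $\lambda\varrho+\delta/2$.

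We divide the allowance $\delta/2$ equally among the types. From now on we treat one type, with $\mathbb ED=1$, which changes $\lambda$ only by a constant factor. The *excess volume* of its slots is their total volume minus $\lambda\mathbb En$. We must make it at most a given constant multiple of $\delta$.

**Lemma 3.** The excess volume of the pools is at most
$$d\lambda2^{-J}+|s_{\rm root}-\lambda|+d\sum_{\ell<J}2^{\ell-J}\sum_{v\text{ of level }\ell}|s_v-a_v| .$$

*Proof.* Let $\omega_v\le1$ be the volume of a slot of pool $v$, and let $v^+$ be the cell directly above $v$ in the tree. Summation by parts gives
$$\sum_vm_v\omega_v=s_{\rm root}\,\omega_{\rm root}-\sum_{v\ne{\rm root}}s_v(\omega_{v^+}-\omega_v).$$
With $a_v$ in place of $s_v$, the right side equals $\sum_{\text{leaves}}a_v\omega_v$, which is at most $\lambda\mathbb En+d\lambda2^{-J}$. Subtract the two identities, and use $0\le\omega_{v^+}-\omega_v\le d2^{\ell-J}$. ∎

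### 5.4 Proof of the upper bound in Theorem 2(ii)

Choose $J$ so that $2^J\le\lambda^{1/(d+1)}<2^{J+1}$, and take $\Delta=c_0\delta$ for a small constant $c_0$. At level $\ell<J$ we have $|s_v-a_v|\le p_\ell a_v+1$. By Lemma 3, the excess volume, including the additional cube, is at most
$$(d+1)\Delta+C\lambda2^{-J}+C2^{(d-1)J}\le(d+1)\Delta+C\lambda^{d/(d+1)} .$$
The slots therefore fit if $c_0$ is small and $\delta/\lambda^{d/(d+1)}$ is large.

The pools form a loss system as in Lemma 1, with the leaves as classes. Cells with $a_v=0$ have no slots and are ignored. The system is dominated by an infinite-server queue, so it empties recurrently with finite mean cycle length. Since $D$ has a density, every order of the idle slots can occur when it empties. The system is thus regenerative, and its long-run averages equal their steady-state values.

For a cell $v$, consider the isolated system made of the jobs with shapes in $v$ and the pools of $v$ and its descendants. Let $Y_v$ be its steady-state number of idle slots. Cut its idle list just before the first slot of pool $v$, and call the two parts the *head* and the *tail*. If pool $v$ has no idle slot, the tail is empty.

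**Lemma 4.** Attach to each cell $u$ of level $\ell<J$ an independent exponential variable $G_u$ of rate $p_\ell$. In the system of the root, the length of the head is stochastically at most $\sum_{u\ne{\rm root}}G_u$.

*Proof.* Fix a cell $v$. A slot of pool $v$ is compatible with every job of its system. So every factor of (1) that belongs to the tail equals $1/a_v$. For a given head of length $h$, the total weight of the tails of length $j$ is $g_h(0)=1$ and
$$g_h(j)=\frac{m_v}{a_v}\prod_{i=1}^{j-1}\frac{(s_v-h-i)^+}{a_v},\qquad j\ge1 .$$

The weights of the heads are exactly the weights (1) of the system with pool $v$ removed. That system consists of the independent systems of the children of $v$. Hence the head has length $h$ with probability proportional to
$$\mathbb P\Big(\sum_{u\text{ child of }v}Y_u=h\Big)\sum_{j\ge0}g_h(j),$$
where the $Y_u$ are independent. The second factor is nonincreasing in $h$. The length of the head is therefore stochastically at most $\sum_uY_u$.

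If $v$ has level $\ell<J$, then
$$g_h(j+1)\le\frac{s_v}{a_v}\,g_h(j)\le(1-p_\ell)\,g_h(j).$$
Given the head, the length of the tail is thus dominated by a geometric variable on $\{0,1,\dots\}$ with ratio $1-p_\ell$, and hence by $G_v$. So $Y_v\le_{\rm st}\sum_uY_u+G_v$. Induction from the leaves proves the lemma. ∎

Because $d\ge2$,
$$\sum_{u\ne{\rm root}}\mathbb EG_u\le\sum_{\ell<J}2^{d(J-\ell)}2^{3(\ell+1)/2}\le C2^{dJ}\le\frac\Delta8,$$
provided that $\delta/\lambda^{d/(d+1)}$ is large enough. Take $z=\Delta/(2\lambda)$, so that $z\le p_\ell/2$ at every level. Then $\mathbb Ee^{zG_u}\le\exp(2z\,\mathbb EG_u)$, and Lemma 4 gives
$$\mathbb P(\text{the head has length at least }\Delta/2)\le e^{-z\Delta/4}=e^{-\Delta^2/(8\lambda)} .$$
The number of busy slots is stochastically at most a Poisson variable of mean $\lambda$. There are at least $\lambda+\Delta$ slots, so
$$\mathbb P(Y_{\rm root}<\Delta/2)\le e^{-\Delta^2/(12\lambda)} .$$

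Outside these two events the tail is nonempty. A slot of the root pool is then idle, and any arriving job starts at once. Since Poisson arrivals see time averages,
$$P\le2e^{-\Delta^2/(12\lambda)}\le e^{-c\delta^2/\lambda}.$$

Finally, jobs reach the additional cube at a long-run rate of at most $2\lambda e^{-\Delta^2/(12\lambda)}<1$. Its backlog is therefore $o(T)$ almost surely. The backlog is bounded by the number of arrivals, so it is also $o(T)$ in mean, and the policy is admissible. ∎

### 5.5 Proof of Theorem 3(ii)

Under Nested Queues, each slot runs jobs and pauses back to back. The length of each is a copy of $D$ independent of everything observed before it begins. The instants at which the slots become free, which we name *calls*, thus form independent stationary renewal processes of rate one. They are also independent of the arrivals.

**Lemma 5.** Let $N(t)$ count the calls of one slot in $(0,t]$. There are constants $y_0\in(0,1]$ and $C$ such that
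$$\mathbb Ee^{-yN(t)}\le e^{-t(y-Cy^2)}\qquad\text{for all }t\ge0,\ 0\le y\le y_0 .$$

*Proof.* For $t\le1$, we have $\mathbb EN(t)=t$ and $\mathbb EN(t)^2\le Ct$. Indeed, a first call occurs with probability at most $t$, and the number of further calls within unit time has a finite second moment. The claim follows from $e^{-x}\le1-x+x^2/2$.

For $t\ge1$, let $R(t)$ be the time from $t$ to the next call. The intervals begun in $(0,t]$ have total length $U=t+R(t)-R(0)$. Choose $z$ with $\log\mathbb Ee^{zD}=2y$, so that $2y-Cy^2\le z\le2y$. Optional stopping gives $\mathbb Ee^{zU-2yN(t)}\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{-yN(t)}\le\big(\mathbb Ee^{-zU}\big)^{1/2}=e^{-zt/2}\big(\mathbb Ee^{z(R(0)-R(t))}\big)^{1/2}.$$
The variable $R(0)-R(t)$ has mean zero, and its absolute value has an exponential moment bounded uniformly in $t$. The last factor is thus at most $e^{Cy^2}\le e^{Cy^2t}$. ∎

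**Proposition 2.** If $\lambda2^{-dJ}$ exceeds a sufficiently large constant, then $\mathbb EQ(t)\le C2^{dJ}$ for all $t$ under Nested Queues.

*Proof.* Fix a cell $v$ of level $\ell<J$. Let $A_v$ count the arrivals to the queues of $v$ and its descendants. This is a Poisson process, whose rate we denote by $b_v$. Let $N_v$ count the calls of the $s_v$ slots inside $v$.

*Step 1: drift.* Jobs of grade $g\ge1$ have uniformly distributed shapes and total rate $\lambda f_0q_g$. For $g\le\ell$, the queues inside $v$ receive them at rate at most $\lambda f_0q_g|v|$, which is the rate at which $v$ generates them. Jobs of higher grade never join these queues. Hence
$$b_v\le a_v-\lambda f_0q_{\ell+1}|v| .$$
The subtracted term is at least $2$, because $q_{\ell+1}|v|$ increases with $\ell$ and $\lambda2^{-dJ}$ is large. Set $\tau_\ell=1/(2f_1\lambda|v|)$. Since $|s_v-a_v|<1$, we obtain
$$s_v\tau_\ell\le1,\qquad(s_v-b_v)\tau_\ell\ge c_1q_\ell \tag{5}$$
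for a constant $c_1>0$.

*Step 2: a pathwise recursion.* Let $Q_v(t)$ be the total content of the queues of $v$ and its descendants. Let $Q_v'=\sum_uQ_u$, summed over the children of $v$. Slots serve lower queues first, so each $Q_u$ depends only on the arrivals to the queues inside $u$ and on the calls of the slots inside $u$. The terms of $Q_v'$ are therefore independent. Extend the queues by zero to negative times, and extend $A_v$ and $N_v$ by stationarity.

While the queue of $v$ itself is nonempty, every call inside $v$ lowers $Q_v$ by one. Let $\sigma$ be the start of the nonempty period containing $t$, or let $\sigma=t$ if that queue is empty at $t$. Then
$$Q_v(t)\le Q_v'(\sigma)+A_v[\sigma,t]-N_v(\sigma,t].$$
Fix $t_0$, and let $H_j=[t_0-j\tau_\ell,\ t_0-(j-1)\tau_\ell]$ for $j\ge0$. Splitting according to the interval that contains $\sigma$ gives
$$\sup_{H_0}Q_v\le\sup_{j\ge0}\Big(\sup_{H_j}Q_v'+X_j\Big), \tag{6}$$
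where
$$X_j=A_v[t_0-j\tau_\ell,\ t_0+\tau_\ell]-N_v\big(t_0-(j-1)^+\tau_\ell,\ t_0\big].$$

*Step 3: exponential moments.* By Lemma 5, (5) and the inequality $e^y-1\le y+y^2$,
$$\log\mathbb Ee^{yX_j}\le4-(j-1)^+(c_1q_\ell y-Cy^2),\qquad0\le y\le y_0 .$$
Let $z_\ell=c_2q_\ell$, with $c_2$ a small enough constant. Then
$$\sum_{j\ge0}\big(\mathbb Ee^{2z_\ell X_j}\big)^{1/2}\le Cq_\ell^{-2}. \tag{7}$$
Define
$$\varphi_v=\sup_H\ \frac1{z_\ell}\log\mathbb E\exp\Big(z_\ell\sup_HQ_v\Big),$$
where $H$ ranges over the intervals of length $\tau_\ell$. For $\ell\ge1$ we have $\tau_\ell\le\tau_{\ell-1}$ and $2z_\ell\le z_{\ell-1}$. Independence of the children and Jensen's inequality give
$$\mathbb E\exp\Big(2z_\ell\sup_{H_j}Q_v'\Big)\le\exp\Big(2z_\ell\sum_u\varphi_u\Big).$$
For a leaf, both sides equal one.

Now exponentiate (6), replace the supremum over $j$ by a sum, and apply the Cauchy–Schwarz inequality to each term. With (7), this yields
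$$\varphi_v\le\sum_u\varphi_u+C\,\frac{\ell+1}{q_\ell}.$$
Since $\mathbb EQ_v(t)\le\varphi_v$, the mean total content of the cell queues is at most
$$C\sum_{\ell<J}2^{d(J-\ell)}(\ell+1)2^{3\ell/2}\le C2^{dJ},$$
where we again used $d\ge2$.

The helper queue behaves as a single leaf. With the window $1/\lceil2\nu\rceil$, it satisfies (5) with $1/2$ in place of $c_1q_\ell$. The same argument bounds its mean content by a constant. ∎

It remains to choose $J$. At most a fraction $d2^{\ell-J}$ of the level-$\ell$ cells have no cell one step above them in every coordinate. Therefore
$$\nu\le\sum_{\ell=1}^J\lambda f_0q_\ell\,d2^{\ell-J}\le C\lambda2^{-J}.$$
When $2^{dJ}\le\lambda$, Lemma 3 shows that the excess volume, helpers included, is at most
$$C\lambda2^{-J}+C2^{(d-1)J}\le C_2\lambda2^{-J}.$$

Take the smallest $J\ge1$ for which $C_2\lambda2^{-J}$ is within the allowance of Section 5.3. Then $2^J\le C\lambda/\delta$. If $\delta/\lambda^{1-1/d}$ is large enough, $\lambda2^{-dJ}$ is as large as required. The slots fit, and Proposition 2 shows that the policy is stable with
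$$W\le\frac{C2^{dJ}}{\lambda}\le C\frac{\lambda^{d-1}}{\delta^d}.\qquad∎$$

**Remark 1.** Theorems 2 and 3 extend, with other constants, to three variants of the model.

- *Torus.* For $L>4$, two intersecting boxes still meet in a box, and the proofs are unchanged.
- *Rotations.* If the scheduler may permute the sides of a job, the probability $\gamma$ in Proposition 1 grows by a factor of at most $d!$.
- *Discrete mesh.* Suppose that the machine has $K$ nodes per unit length, that shapes are rounded up to multiples of $1/K$, and that $K\ge C\lambda/\delta$. A schedule on the mesh is a continuous schedule for the unrounded shapes, with spare capacity $\delta+O(\lambda/K)$. This transfers the lower bounds. Conversely, rounding up our slots costs volume $O(\lambda/K)$, and the packing of Lemma 2 keeps them aligned with the mesh.

## 6 Conclusion

For size-oblivious scheduling of boxes under Assumption 1, contiguity raises the spare capacity needed for zero-wait to order $\lambda^{2/3}$ in two dimensions and $\lambda^{3/4}$ in three. No admissible placement rule improves these orders, and a static partition attains them. In this sense the splitting principle of Anselmi and Doncel, applied at every scale of the shape space, is optimal.

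Three questions remain open. First, our bounds locate the threshold only up to a constant factor, and we do not know whether there is a sharp critical constant. Second, we use different policies for the queueing probability and for the mean wait, and a single policy with both guarantees would be useful. Third, Theorem 1 relies on completions being unpredictable. A scheduler that knows service times can place side by side jobs that will end together, and our lower bounds do not cover it. Anselmi and Doncel expect size-aware partitions to reduce delays. In the contiguous model, one can ask whether size information changes the exponent $d/(d+1)$.

## References

[1] J. Anselmi and J. Doncel, "Balanced Splitting: A framework for achieving zero-wait in the multiserver-job model," arXiv:2409.18557, 2024.

[2] W. Wang, Q. Xie, and M. Harchol-Balter, "Zero queueing for multi-server jobs," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, 2021.

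[3] Y. Hong and W. Wang, "Sharp waiting-time bounds for multiserver jobs," *Stochastic Systems*, vol. 14, 2024.

[4] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Operations Research*, vol. 29, 1981.

[5] K. Li and K.-H. Cheng, "A two-dimensional buddy system for dynamic resource allocation in a partitionable mesh connected system," *J. Parallel Distrib. Comput.*, vol. 12, 1991.

[6] Y. Zhu, "Efficient processor allocation strategies for mesh-connected parallel computers," *J. Parallel Distrib. Comput.*, vol. 16, 1992.

[7] E. Krevat, J. G. Castaños, and J. E. Moreira, "Job scheduling for the BlueGene/L system," in *Job Scheduling Strategies for Parallel Processing*, 2002.

[8] "RFold: Flexible ML job placement by co-adapting job shape and cluster topology," arXiv:2612.16382, 2026.

[9] D. Du, C. He, A. Boutros, L. Mai, V. Betz, and J. Cheng, "WaferTetris: Efficient freeform mapping on wafer-scale accelerators," arXiv:2611.18527, 2026.

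[10] E. G. Coffman, T. T. Kadota, and L. A. Shepp, "A stochastic model of fragmentation in dynamic storage allocation," *SIAM J. Comput.*, vol. 14, 1985.

[11] E. G. Coffman and F. T. Leighton, "A provably efficient algorithm for dynamic storage allocation," *J. Comput. Syst. Sci.*, vol. 38, 1989.

[12] P. A. Ernst, A. L. Stolyar, and J. Wang, "Asymptotic optimality of dynamic first-fit packing on the half-axis," arXiv:2404.03797.

[13] R. M. Karp, M. Luby, and A. Marchetti-Spaccamela, "A probabilistic analysis of multidimensional bin packing problems," in *Proc. ACM STOC*, 1984.

[14] E. G. Coffman, M. R. Garey, D. S. Johnson, and R. E. Tarjan, "Performance bounds for level-oriented two-dimensional packing algorithms," *SIAM J. Comput.*, vol. 9, 1980.

[15] I. Adan and G. Weiss, "A loss system with skill-based servers under assign to longest idle server policy," *Probab. Eng. Inform. Sci.*, vol. 26, 2012.

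[16] B. Haji and S. M. Ross, "A queueing loss model with heterogeneous skill based servers under idle time ordering policies," *J. Appl. Probab.*, vol. 52, 2015.

[17] K. Gardner and R. Righter, "Product forms for FCFS queueing models with arbitrary server-job compatibilities: An overview," *Queueing Systems*, vol. 96, 2020.

[18] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329, 2021.

[19] O. Besbes, F. Castro, and I. Lobel, "Spatial capacity planning," *Operations Research*, vol. 70, 2022.
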